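# Uniform Gaussian Matrix Sensing with a Fixed Number of Spectral Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of singular value decompositions limits alternating algorithms for matrix sensing. An $L$-stage algorithm takes $L$ rank $k$ projected gradient steps and follows each with at least six iterations of alternating minimization or a gradient-type scheme. We ask one Gaussian operator with $d$ measurements to recover all $n\times n$ matrices of rank $k$ and condition number at most $\kappa$. For fixed $L$, the threshold for $d$ has order
$$kn\cdot\min\{(\kappa^2k)^{1/L},\ (\kappa^4k)^{1/(2L-1)}\}.$$
Above a constant multiple of this value, every run converges geometrically. Below a smaller multiple, some run fails on some target, however many iterations are prescribed. The lower bound assumes that $k$, $\kappa$, $n/k$ and $d/(kn)$ exceed constants depending on $L$. In both results, a run may use any valid QR decomposition of a rank deficient factor. When $\kappa$ is a large constant, one, two and three stages thus have thresholds of order $k^2n$, $k^{4/3}n$ and $k^{6/5}n$.

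## 1 Introduction

Let $M\in\mathbb R^{m\times n}$, with $m\le n$, have rank $k$ and condition number at most $\kappa$. Matrix sensing seeks to recover $M$ from $d$ linear measurements. Zhao, Wang and Liu [2015] analyze three algorithms that compute one singular value decomposition (SVD) and then update two thin factors. For constant $\kappa$, they prove geometric convergence from order $k^3n\log n$ measurements. Their guarantee is *uniform*: one draw of the sensing operator works for all targets. They suggest removing the dependence on $\kappa$ by the multi-stage framework of Jain et al. [2013], which computes a new SVD in each of $k$ stages. Since factorization is used to avoid large SVDs, we ask what can be achieved with only $L$ of them.

Existing uniform guarantees describe the two ends of this tradeoff. With one SVD, scaled gradient descent needs $O(\kappa^2k^2n)$ Gaussian measurements [Tong et al., 2021]. With $O(\log(\kappa k))$ steps of singular value projection [Jain et al., 2010], $O(kn)$ measurements suffice [Tu et al., 2016]. Stopping the latter argument after $L$ steps gives the bound $kn(\kappa^2k)^{1/L}$. For a single target independent of the operator, one SVD and $O(\kappa^2kn)$ measurements suffice [Stöger and Zhu, 2025, Li and Huang, 2026].

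Less is known in the other direction. Stöger and Zhu [2025] explain why uniform concentration bounds lose a factor of the rank, and part of our construction exploits the same phenomenon. For matrix completion, Cai et al. [2026] show that the spectral estimator needs a factor $\kappa^2$ in its sample size to be accurate. These obstructions concern a proof technique or a starting point. They leave open whether later iterations and restarts repair the damage.

In this paper, we determine the tradeoff for every fixed $L$, for the three schemes of Zhao et al. [2015] under Gaussian measurements. Define
$$d_L=kn\cdot\min\{(\kappa^2k)^{1/L},\ (\kappa^4k)^{1/(2L-1)}\}.\tag{1}$$
We prove that order $d_L$ measurements suffice for uniform recovery when each stage has at least six iterations. This improves on $kn(\kappa^2k)^{1/L}$ whenever $\kappa\ll k^{(L-1)/2}$.

Our main result is a matching lower bound for square matrices, when $k$, $\kappa$, $n/k$ and $d/(kn)$ exceed constants depending on $L$. It holds for arbitrarily large prescribed iteration counts. The bad target depends on the operator and on these counts. If a factor loses rank, the failing run may use any valid QR decomposition. The proof extends the subspace fixed point theorem of Husseini et al. [1990] and Hirsch et al. [1990].

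In §2 we describe the algorithms. In §3 we explain the mechanism and state the results, which we prove in §4. The lemmas are proved in the appendices.

**Notation:** We write $\sigma_i(X)$ for the singular values of $X$, and $\|X\|_2,\|X\|_F,\|X\|_*$ for its spectral, Frobenius and nuclear norms. A *unit* matrix has Frobenius norm one. We set
$$\|X\|_{(q)}=\Big(\sum_{i\le q}\sigma_i(X)^2\Big)^{1/2}=\max\{\langle X,W\rangle: W\text{ unit},\ \operatorname{rank}W\le q\}.$$
The continuous map $\mathsf{ST}_\theta$ replaces each singular value $\sigma$ by $(\sigma-\theta)_+$. The orthogonal projector onto a subspace or coordinate set $U$ is $P_U$, and $P^\perp=I-P$. Matrix error terms $O(\cdot)$ are measured in Frobenius norm. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on $L$. We abbreviate $\sigma_k=\sigma_k(M)$.

## 2 Matrix Sensing

We observe $b=\mathcal A(M)=(\langle A_i,M\rangle)_{i\le d}$. Let $\mathcal M(k,\kappa)$ be the set of rank $k$ matrices with $\sigma_1(M)\le\kappa\sigma_k(M)$.

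> **Algorithm 1** ($L$ stages). Set $X_0=0$. For $\ell=1,\dots,L$:
>
> 1. Compute a rank $k$ SVD of $Y_\ell=X_{\ell-1}+\mathcal A^*(b-\mathcal A(X_{\ell-1}))$.
> 2. From it, run $T_\ell$ iterations of alternating exact minimization, alternating gradient descent, or gradient descent, with the QR renormalization of Zhao et al. [2015]. Call the result $X_\ell$.
>
> **Output:** $X_L$.

For $L=1$, this is their algorithm. Unlike Jain et al. [2013], who raise the rank by one per stage, we use rank $k$ throughout.

All three schemes are built from *half-steps*. A left half-step holds fixed a $k$-dimensional subspace containing the columns of the current matrix $X$. If $P$ is its projector, the exact and gradient updates are
$$X^+=\operatorname*{argmin}_{X'=PX'}\|b-\mathcal A(X')\|_2
\quad\text{and}\quad
X^+=P\big(X+\eta\mathcal A^*(b-\mathcal A(X))\big).\tag{2}$$
QR then selects a $k$-dimensional subspace containing the rows of $X^+$. It is held fixed in the following right half-step, which is defined by transposition.

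The two alternating schemes perform $2T_\ell$ half-steps. The gradient descent scheme of Zhao et al. maintains two factorizations, one with an orthonormal left factor and one with an orthonormal right factor. Each iteration applies a gradient half-step to both and exchanges their roles. They never interact, so the output is the end of one chain of $T_\ell$ half-steps. In every case, a stage consists of $N\ge T_\ell$ alternating half-steps and ends with a right one.

A *run* is any sequence consistent with these rules. Choices arise only at a tie $\sigma_k(Y_\ell)=\sigma_{k+1}(Y_\ell)$ or when a factor has rank below $k$. In the latter case, every $k$-dimensional subspace containing its range is the span of a valid QR factor.

## 3 Sample Complexity Analysis

### 3.1 Main Idea

Put $\delta=\sqrt{kn/d}$, $\mathcal E=\mathcal A^*\mathcal A-\mathcal I$ and $R_\ell=M-X_{\ell-1}$. Then
$$Y_\ell=M+\mathcal E(R_\ell).$$
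Between matrices of rank $q$, the operator $\mathcal E$ has size $\delta\sqrt{q/k}$. Hence each stage shrinks the error by a factor of order $\delta$.

The half-steps give a further gain. Let $\sigma_k=1$. If a stage ends with error $\xi<\sqrt k$, its residual consists of $O(\xi^2)$ missed directions and a remainder of size $O(\delta\xi)$. This leads to the recursion
$$\xi\longmapsto \xi\cdot\min\{\delta,\ \delta\xi/\sqrt k+\delta^2\},$$
which produces (1).

For the lower bound, we split the target into levels of decreasing size. We make $\mathcal E(R_\ell)$ create false singular directions that displace all levels below level $\ell$. A topological argument then positions level $\ell+1$ so that the output of stage $\ell$ is exactly orthogonal to it.

In early stages, the false directions come from aligning the missed level with $\mathcal E$. In late stages, that level has too little rank for this. We instead tilt a large block that has already been recovered, which realizes the term $\delta^2$. The half-steps may also create unwanted singular directions. We cancel them by choosing the alignments and the tilt through a fixed point equation.

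### 3.2 Main Results

**Assumption 1.** The entries of the $A_i$ are independent $N(0,1/d)$ variables. The counts $T_\ell\ge6$ and the step size $\eta\in[1/(1+\delta_{2k}),1]$ do not depend on $b$. Here $\delta_{2k}$ is the rank $2k$ restricted isometry constant of $\mathcal A$.

This range includes the step size used by Zhao et al. [2015].

**Theorem 1.** For every $L\ge1$ there is $C_L$ such that the following holds under Assumption 1. If $d\ge C_Ld_L$, then with probability at least $1-2e^{-n}$, every run on every $M\in\mathcal M(k,\kappa)$ satisfies
$$\|X_L-M\|_F\le2^{-T_L}\sigma_k(M).$$

**Theorem 2.** For every $L\ge1$ there are $C_L,c_L>0$ such that the following holds under Assumption 1. Suppose that
$$m=n\ge C_Lk,\qquad k,\kappa\ge C_L,\qquad C_Lkn\le d\le c_Ld_L.$$
With probability at least $1-C_Le^{-c_Ln}$, for each of the three schemes and all $\eta,T_1,\dots,T_L$, there are a target $M\in\mathcal M(k,\kappa)$ and a run with
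$$\|X_L-M\|_2\ge\sigma_k(M).$$
In this run, $\sigma_k(Y_\ell)>10\,\sigma_{k+1}(Y_\ell)$ for every $\ell$.

Thus the failure does not come from a tie in an SVD. If no factor loses rank, the failing run is the only run.

If some factor does lose rank, add $\vartheta\bar U\bar V^\top$ to each intermediate iterate, where $\bar U,\bar V$ are orthonormal bases of its two adjacent subspaces. For all small $\vartheta>0$, these iterates have rank $k$ and determine the same subspaces. They satisfy (2) up to $O(\vartheta)$. Hence no QR convention gives a guarantee that tolerates arbitrarily small update errors.

For large $\kappa$, the threshold grows as $\kappa^{2/L}$. A fixed number of stages therefore cannot remove the condition number from a uniform guarantee for Algorithm 1.

## 4 Proof of Main Results

Both theorems allow us to assume that $\delta$ is small. We work on the event of the following lemma.

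**Lemma 1.** With probability at least $1-2e^{-n}$, for all $1\le q\le4k$, all $W$ of rank at most $q$, and all $G$,
$$\|\mathcal E(W)\|_{(q)}\le C\delta\sqrt{q/k}\,\|W\|_F,\tag{3}$$
$$\|G\mathcal E(W)\|_F\le C\delta\big(\|G\|_2\sqrt{q/k}+\|G\|_F/\sqrt k\big)\|W\|_F.\tag{4}$$
The same bound holds for $\mathcal E(W)G$.

In particular, $|\eta-1|=O(\delta)$. A left half-step can be written as
$$X^+=P(M+F),\qquad F=\begin{cases}\mathcal E(M-X^+)&\text{(exact)},\\(\eta\mathcal A^*\mathcal A-\mathcal I)(M-X)&\text{(gradient)}.\end{cases}\tag{5}$$
Neither update increases the loss. Within a stage, a later residual therefore has norm at most $1+C\delta$ times that of any earlier one. Also $\|PF\|_F\le C\delta\|M-X\|_F$. Statements about left half-steps apply to right ones by transposition.

### 4.1 Proof of Theorem 1 (Upper Bound)

Let $a(P)$ count the principal angles greater than $\pi/3$ between the range of $P$ and the column space of $M$.

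**Lemma 2.** Consider (5), put $a=a(P)$, and let $Q$ be the projector of the next half-step. Then $P^\perp M$ has at least $a$ singular values of size at least $\sqrt3\sigma_k/2$. Moreover, $MQ^\perp=D+\widehat D$, where both terms have columns in the column space of $M$, and
$$\operatorname{rank}D\le a,\qquad\|D\|_F\le2\|P^\perp M\|_{(a)},\qquad\|\widehat D\|_F\le2\|PF\|_F.$$

Let $R^{(i)}$ be the residual after $i$ half-steps of a stage. We say that $\xi$ *bounds* the stage if $\|R^{(i)}\|_F\le\xi$ for all $i\ge2$.

**Lemma 3.** Every run has the following properties.

(i) If $\xi$ bounds a stage and $i\ge4$, then $R^{(i)}=D^{(i)}+O(\delta\xi)$, where $\operatorname{rank}D^{(i)}\le a\le\min\{k,2\xi^2/\sigma_k^2\}$. Here $a$ is the count for half-step $i-1$.

(ii) All residuals $R^{(i)}$, $i\ge0$, of stage $\ell$ are $O(\delta\|R_\ell\|_F)$.

(iii) If $\xi\le\sigma_k\sqrt k$ bounds a stage, then $C\xi\big(\delta^2+\delta\xi/(\sigma_k\sqrt k)\big)$ bounds the next stage.

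Lemmas 1–3 are proved in Appendix A.

*Proof of Theorem 1.* Let $f(z)=\delta z\min\{1,\max\{\delta,z\}\}$. This function is increasing, and $f(Cz)\le C^2f(z)$ for $C\ge1$. Its iterates satisfy
$$f^{\circ\ell}(\kappa)=\min\{\delta^\ell\kappa,\ \delta^{2\ell-1}\kappa^2\}\qquad(\ell\ge1).$$
This follows by induction, separating the cases $\delta^\ell\kappa\ge1$, $\delta\le\delta^\ell\kappa<1$ and $\delta^\ell\kappa<\delta$.

Since $\|R_1\|_F\le\kappa\sigma_k\sqrt k$, Lemma 3 shows that $C\sigma_k\sqrt k\,f^{\circ L}(\kappa)$ bounds stage $L$. For $d\ge C_Ld_L$, this is at most $\sigma_k/2$. Lemma 2 then gives $a=0$ from the third half-step on, and hence $\|R^{(i+2)}\|_F\le C\delta\|R^{(i)}\|_F$ for $i\ge2$. With $C\delta\le1/16$ and $N\ge6$,
$$\|X_L-M\|_F\le16^{1-\lfloor N/2\rfloor}\sigma_k/2\le2^{-N}\sigma_k.\qquad\square$$

### 4.2 Proof of Theorem 2 (Lower Bound)

**Parameters.** Choose positive constants in the order
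$$t,\ \nu_1,\dots,\nu_L,\ s,\ \varepsilon,\ 1/B,$$
each sufficiently small in terms of $L$ and its predecessors. Take $C_L$ so large that $\delta$, $k/n$, $1/k$ and $1/\kappa$ are at most $B^{-3}$. Choose $c_L$ last. Below, $o(1)$ tends to zero as $B\to\infty$ with the earlier constants fixed, uniformly in everything else.

Put $\gamma=\delta/\varepsilon$. The intervals $[B\gamma^{1-j},\gamma^{-j}/B]$, $j\ge1$, are separated by gaps of ratio $B^2$. Hence there are $\kappa'\in[\kappa/B^3,\kappa/B]$ and $j\ge1$ such that $y=\kappa'\gamma^j\in[B\gamma,1/B]$. For $\ell\ge1$ define
$$\tau_\ell=\begin{cases}\kappa'\gamma^{\ell-1},&\ell\le j,\\100^{\,j+1-\ell},&\ell>j,\end{cases}\qquad\text{and put }\tau_0=\sqrt{\tau_1\tau_2}.$$
The ratio $\tau_\ell/\tau_{\ell+1}$ lies in $[B,1/\gamma]$ for $1\le\ell\le j$ and equals $100$ afterwards.

Call stage $\ell\le L$ *direct* if $\ell\le j+1$, and *indirect* otherwise. Starting from $r_1=\lfloor k/2\rfloor$, define $x_\ell=\tau_\ell\sqrt{r_\ell}$ and
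$$(\lambda_\ell,e_\ell)=\begin{cases}(\delta\sqrt{r_\ell/k},\ \varepsilon)&\text{(direct)},\\(\delta^2,\ \nu_\ell)&\text{(indirect)},\end{cases}\qquad r_{\ell+1}=\Big\lfloor\Big(\frac{e_\ell\lambda_\ell x_\ell}{\tau_{\ell+1}}\Big)^2\Big\rfloor.$$

Ignore rounding for a moment. Up to factors independent of $B$, the rank $r_\ell$ equals $k$ for $\ell\le j$, $y^2k$ for $\ell=j+1$, and $y^4\delta^{4(\ell-j)-6}k$ for $\ell\ge j+2$. This sequence is nonincreasing. Its term of index $L+1$ has order $k$, $\kappa'^2\delta^{2L}k$ or $\kappa'^4\delta^{4L-2}k$, and our hypotheses make each of these as large as we wish. Thus all ranks are positive, and rounding costs only constant factors. We obtain
$$r_{\ell+1}\le\varepsilon^2r_\ell,\qquad x_{\ell+1}\le e_\ell\lambda_\ell x_\ell\le2x_{\ell+1},\tag{6}$$
$$\delta^2=o(\lambda_\ell)\ \text{ for direct }\ell,\qquad r_\ell=o(\delta^2k)\ \text{ for indirect }\ell.\tag{7}$$
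Finally, put $r_0=k-\sum_{\ell=1}^{L+1}r_\ell\ge k/3$.

**Targets.** Partition the $n$ coordinates into $I_0,\dots,I_{L+1},I_{\rm d},K$, with
$$|I_0|=r_0,\quad |I_1|=r_1,\quad |I_\ell|=r_\ell+k\ \ (\ell\ge2),\quad |I_{\rm d}|=k.$$
Then $|K|\ge n/2$. Put $J=I_0\cup I_1$, $U_0=\mathbb R^{I_0}$ and $U_1=\mathbb R^{I_1}$.

The target depends on subspaces $U_\ell\subset\mathbb R^{I_\ell}$ of dimension $r_\ell$, for $2\le\ell\le L+1$. It also depends on *controls*, which are matrices of spectral norm at most one of the form
$$\Delta_0=P_K\Delta_0P_{I_0},\qquad \Delta_\ell=P_{I_\ell}\Delta_\ell P_K\quad(\ell\text{ direct}).$$
Set all other $\Delta_\ell$ to zero, and define
$$M=(I+t\Delta_0)\,\Sigma\,\Big(I+s\sum_{\ell\ge1}\Delta_\ell\Big),\qquad\Sigma=\sum_{\ell=0}^{L+1}\tau_\ell P_{U_\ell}.\tag{8}$$
Then $M\in\mathcal M(k,\kappa)$ and $\sigma_k\ge c$. For $\ell\ge1$, the $\ell$-th *level* is
$$M_\ell=P_{U_\ell}M=\tau_\ell P_{U_\ell}(I+s\Delta_\ell),\qquad x_\ell\le\|M_\ell\|_F\le2x_\ell.$$

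The false directions for stage $\ell$ are given by $Z_\ell$, which is $100\tau_{\ell+1}$ times the projector onto $r_{\ell+1}+\dots+r_{L+1}$ fixed coordinates of $I_{\rm d}$. By (6),
$$\|Z_\ell\|_F\le Ce_\ell\lambda_\ell x_\ell.\tag{9}$$

**Trial runs.** We treat the subspace held in half-step $i$ of stage $\ell$ as another free variable $V_{\ell,i}$. In a *trial run*, stage $\ell$ starts by projecting $Y_\ell$ onto $V_{\ell,1}$ on the appropriate side. It then applies (2) with the subspaces $V_{\ell,i}$. All matrices in a trial run depend continuously on all the variables.

For an indirect stage $\ell$, we need some objects from stage $\ell-1$, which has $N$ half-steps. Let $P$ be the projector of half-step $N-1$. Put $i=N$ for exact updates and $i=N-1$ for gradient updates, and set
$$R'_\ell=R^{(i-1)},\qquad R''_\ell=R^{(i)}.$$
These are the residuals that enter (5) in the last two half-steps. Let $Q'$ be the projector of whichever of half-steps $i-1$ and $i$ is a right one. Define
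$$\widetilde M_\ell=\begin{cases}M&\text{(direct)},\\(I-\delta^2P^\perp)M(I-\delta^2Q'^\perp)&\text{(indirect)}.\end{cases}$$
The unwanted part of $Y_\ell$, and a weighted truncation of it, are
$$\Xi_\ell=Y_\ell-\widetilde M_\ell-Z_\ell,\qquad S_\ell=\mathsf{ST}_{\tau_{\ell+1}}(\Xi_\ell)\prod_{i<\ell}\Big(2-\frac{\|\Xi_i\|_2}{\tau_{i+1}}\Big)_+.\tag{10}$$
Call stage $\ell$ *regular* if $\|\Xi_\ell\|_2\le2\tau_{\ell+1}$. We always have $\langle\Xi_\ell,S_\ell\rangle\ge0$. If $S_\ell\ne0$, all earlier stages are regular.

Let $\Gamma=(\sqrt k/\delta)\mathcal E$. The controls will respond to the matrices
$$\Psi_\ell=-P_{U_\ell}\Gamma(S_\ell)P_K\quad(\ell\text{ direct}),$$
$$\Psi_0=\sum_{\ell\text{ indirect}}\frac1{2x_\ell}P_K\big[\Gamma(R'_\ell)\Gamma(S_\ell)^\top+\Gamma(S_\ell)\Gamma(R'_\ell)^\top\big]P_{I_0}.$$

**The fixed point.** The next lemma lets us choose all the variables at once.

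**Lemma 4.** Let $\mathcal G_i$ be the Grassmannian of $k_i$-planes in $\mathbb R^{n_i}$, for $i\le p$. Let $\mathcal C$ be a nonempty compact convex subset of a Euclidean space. Let $E_i$ be a rank $k_i$ vector bundle over $\mathcal G_1\times\dots\times\mathcal G_{i-1}$. Suppose that linear maps $\Phi_i:E_i\to\mathbb R^{n_i}$ and a point $g\in\mathcal C$ depend continuously on the entire tuple $(V_1,\dots,V_p,z)\in\prod_i\mathcal G_i\times\mathcal C$. Then some tuple satisfies $g=z$ and $\operatorname{range}\Phi_i\subset V_i$ for all $i$.

Order our subspace variables stage by stage. Stage $\ell$ contributes $V_{\ell,1},\dots,V_{\ell,N}$, followed by the $k$-dimensional orthogonal complement of $U_{\ell+1}$ in $\mathbb R^{I_{\ell+1}}$. Put
$$E_\ell=U_0\oplus\dots\oplus U_\ell\oplus\operatorname{range}Z_\ell,\qquad Y_\ell^\sharp=\mathsf{ST}_{4\tau_{\ell+1}}(Y_\ell).$$
The space $E_\ell$ has dimension $k$. Writing $X^{(i)}$ for the iterates of stage $\ell$, we impose four conditions.

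- **(F1)** $V_{\ell,1}$ contains $Y_\ell^\sharp E_\ell$ if the stage starts on the left, and $Y_\ell^{\sharp\top}E_\ell$ otherwise.
- **(F2)** $V_{\ell,i+1}$ contains $X^{(i)\top}V_{\ell,i}$ after a left half-step, and $X^{(i)}V_{\ell,i}$ after a right one.
- **(F3)** The complement of $U_{\ell+1}$ contains $P_{I_{\ell+1}}X_\ell V_{\ell,N}$. Equivalently, $P_{U_{\ell+1}}X_\ell=0$.
- **(F4)** Each control $\Delta_\ell$, including $\Delta_0$, is the Frobenius projection of $\Delta_\ell+\Psi_\ell$ onto its spectral norm ball.

In (F1)–(F3), each map has a $k$-dimensional domain determined by earlier variables. Lemma 4 therefore gives a simultaneous solution, which we now fix. Condition (F4) says that $\Delta_\ell$ maximizes $\langle\,\cdot\,,\Psi_\ell\rangle$ over its ball, so
$$\langle\Delta_\ell,\Psi_\ell\rangle=\|\Psi_\ell\|_*.\tag{11}$$

It remains to show that this trial run is a run.

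**Lemma 5.** If stage $\ell$ is regular, then $\sigma_k(Y_\ell)\ge77\tau_{\ell+1}$, $\sigma_{k+1}(Y_\ell)\le4\tau_{\ell+1}$, and $V_{\ell,1}$ is the leading $k$-dimensional singular subspace on the appropriate side. Consequently, any initial sequence of regular stages follows Algorithm 1.

The next lemma shows that the controls are strong enough. Its event does not depend on the scheme, the step size or the iteration counts.

**Lemma 6.** For each $\omega\in(0,1)$ there is $\beta=\beta(\omega,L)>0$ with the following property. If $k\le\beta n$, the statements below hold with probability at least $1-Ce^{-cn}$, where $C,c$ may also depend on $\omega$.

(a) For $1\le\ell\le L$, every $r_\ell$-dimensional $U\subset\mathbb R^{I_\ell}$ and every unit $W$ of rank at most $\beta r_\ell$,
$$|\langle P_U,\Gamma(W)\rangle|\le\omega r_\ell,\qquad\|P_U\Gamma(W)P_K\|_*\ge r_\ell/4.$$

(b) For every unit $W$ of rank at most $\beta k$, both $\|P_J\Gamma(W)\|_F^2$ and $\|\Gamma(W)P_J\|_F^2$ are within $\omega k$ of $|J|$. Also $\|P_J\Gamma(W)P_J\|_F\le\omega\sqrt k$.

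(c) For all orthonormal $W_1,\dots,W_p$ of rank at most $\beta k$, with $p\le2L$, and all real $\mu_i$,
$$\Big\|P_K\sum_i\mu_i\Gamma(W_i)\Gamma(W_i)^\top P_{I_0}\Big\|_*\ge\frac k{30}\max_i|\mu_i|.$$

We work on this event with $\omega=s/10$.

**Lemma 7.** Let $\ell\le L$, and suppose that all stages before $\ell$ are regular. If $\ell$ is direct, then $\|R_\ell-M_\ell\|_F=o(x_\ell)$. If $\ell\ge2$, then $\Lambda_\ell x_\ell$ bounds stage $\ell-1$, where $\Lambda_\ell\ge1$ depends only on $L,\nu_1,\dots,\nu_{\ell-1}$.

**Lemma 8.** $S_\ell=0$ for every direct stage.

**Lemma 9.** $S_\ell=0$ for every indirect stage.

Lemmas 4–9 are proved in Appendix B.

*Proof of Theorem 2.* By Lemmas 8 and 9, all $S_\ell$ vanish. Induction in (10) gives $\|\Xi_\ell\|_2\le\tau_{\ell+1}$ for every $\ell$. By Lemma 5, the trial run is a run and has the stated spectral gaps. A unit vector $u\in U_{L+1}$ lies in the column space of $M$, while $u^\top X_L=0$ by (F3). Hence $\|X_L-M\|_2\ge\|u^\top M\|_2\ge\sigma_k$. $\square$

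## 5 Conclusion

In the regime of Theorem 2, a fixed number $L$ of spectral stages gives a uniform sample threshold of order $d_L$. For a large constant $\kappa$, each added stage lowers the exponent $1+1/(2L-1)$ of the rank, and additional iterations cannot lower it further. We do not determine the tradeoff for growing $L$, for highly rectangular matrices, or for a target independent of the operator.

## A Lemmas for Theorem 1

### A.1 Proof of Lemma 1

We use the Gaussian restricted isometry bound [Candès and Plan, 2011], in the form stated by Li and Huang [2026, Lemma 4.2]. For $\theta,\rho\in(0,1)$, the rank $q$ constant is at most $\theta$ with probability $1-\rho$ if
$$d\ge C\theta^{-2}\big(q(m+n)+\log(2/\rho)\big).$$
Take $\rho=e^{-qn}$ and a union bound over $q\le8k$. Polarization gives (3).

For (4), split $\mathcal E(W)$ into its best rank $q$ approximation and a remainder. By (3), the first has Frobenius norm at most $C\delta\sqrt{q/k}\|W\|_F$. The second has spectral norm at most $C\delta\|W\|_F/\sqrt k$. $\square$

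### A.2 Proof of Lemma 2

Diagonalize the compression of $P$ to the column space of $M$. Let $\Pi$ project onto its $a$ eigenvectors with eigenvalue below $1/4$. For $z$ in that column space,
$$\|P^\perp z\|_2^2\ge\tfrac34\|\Pi z\|_2^2,\qquad\|Pz\|_2^2\ge\tfrac14\|\Pi^\perp z\|_2^2.$$
The first inequality gives $\sigma_i(P^\perp M)\ge(\sqrt3/2)\sigma_i(\Pi M)$. The matrix $\Pi M$ has exactly $a$ nonzero singular values, each at least $\sigma_k$.

Set $D=\Pi MQ^\perp$ and $\widehat D=\Pi^\perp MQ^\perp$. The bounds for $D$ follow at once. Since $X^+Q^\perp=0$, we have
$$PMQ^\perp=-PFQ^\perp.\tag{12}$$
The second inequality now bounds $\widehat D$. $\square$

### A.3 Proof of Lemma 3

For (i), suppose that half-step $i$ is a right one, with projector $Q$. Then $R^{(i)}=MQ^\perp+O(\delta\xi)$. Apply Lemma 2 to half-step $i-1$, whose projector satisfies $\|P^\perp M\|_F\le\xi$.

For (ii), let $P$ project onto a leading $k$-dimensional left singular subspace of $Y_\ell$. Weyl's inequality gives
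$$\sigma_i(P^\perp Y_\ell)=\sigma_{k+i}(Y_\ell)\le\sigma_i(\mathcal E(R_\ell)).$$
This yields the following projection bound (compare Luo et al. [2021]):
$$\|P^\perp M\|_{(q)}\le2\|\mathcal E(R_\ell)\|_{(q)}.\tag{13}$$
Hence $\|M-PY_\ell\|_F\le3\|\mathcal E(R_\ell)\|_{(k)}=O(\delta\|R_\ell\|_F)$. Monotonicity of the loss proves (ii).

For (iii), normalize $\sigma_k=1$, let stage $\ell$ be the next stage, and put $\zeta=\delta^2\xi+\delta\xi^2/\sqrt k$. By (i) and (3), for $q\le k$,
$$\|\mathcal E(R_\ell)\|_{(q)}\le C\delta\xi\sqrt{(q+\xi^2)/k}+C\delta^2\xi\le C\delta\sqrt q+C\zeta.$$
With $a=a(P)$, Lemma 2 and (13) give
$$\tfrac{\sqrt3}2\sqrt a\le\|P^\perp M\|_{(a)}\le C\delta\sqrt a+C\zeta.$$
Since $\delta$ is small, $\|P^\perp M\|_{(a)}=O(\zeta)$. By (ii), the projected error in (5) is $O(\delta^2\xi)$ throughout the stage. Lemma 2 gives $R^{(2)}=O(\zeta)$, and monotonicity finishes the proof. $\square$

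## B Lemmas for Theorem 2

### B.1 Proof of Lemma 4

First suppose that $\mathcal C$ is a point. The bundle $\operatorname{Hom}(E_i,V_i^\perp)$ has rank $\dim\mathcal G_i$ and is pulled back from the first $i$ factors. Let $w_i$ be its top Stiefel–Whitney class.

Fix the first $i-1$ variables, so that $E_i$ is a fixed vector space. For a constant injective map $\Phi$, the section $P_{V_i}^\perp\Phi$ has exactly one zero, which is transversal. Thus $w_i$ restricts to the nonzero top class of $\mathcal G_i$ modulo two. By the Künneth formula, $w_i$ equals that class plus terms of smaller degree in the $i$-th factor.

In the product $w_1\cdots w_p$, only $w_p$ involves $\mathcal G_p$, so it must supply the top class of that factor. Continuing backwards, we find that the product is the nonzero top class of $\prod_i\mathcal G_i$. A bundle with a nowhere vanishing section has zero top Stiefel–Whitney class [Milnor and Stasheff, 1974, §4]. Therefore the section $(P_{V_i}^\perp\Phi_i)_i$ of the direct sum has a zero.

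For general $\mathcal C\subset\mathbb R^h$, use Tietze's theorem and projection onto $\mathcal C$ to extend the map $[1:z]\mapsto z$, $z\in\mathcal C$, to a continuous map $\pi:\mathbb{RP}^h\to\mathcal C$. Add $\mathbb{RP}^h$ as a last Grassmannian and substitute $\pi$ for $z$. Use the trivial line bundle with the map $1\mapsto(1,g)$. At a zero, the last variable is $[1:g]$, and hence $z=g$. $\square$

### B.2 Proof of Lemma 5

Write $\tau=\tau_{\ell+1}$ and $\Sigma_{\le}=\sum_{i\le\ell}\tau_iP_{U_i}$. We have $\widetilde M_\ell=\Omega\Sigma\Omega'$, with both outer factors within $1/10$ of $I$ in spectral norm. Put $Y^\circ=\Omega\Sigma_\le\Omega'+Z_\ell$. Regularity gives $\|Y_\ell-Y^\circ\|_2\le4\tau$. Moreover,
$$Y^\circ=\big(I+(\Omega-I)P_{I_{\rm d}}^\perp\big)(\Sigma_\le+Z_\ell)\big(I+P_{I_{\rm d}}^\perp(\Omega'-I)\big).$$
The middle factor has range $E_\ell$, and its nonzero eigenvalues are at least $100\tau$. Hence $Y^\circ$ has rank $k$, and both $\|Y^\circ v\|_2$ and $\|Y^{\circ\top}v\|_2$ are at least $81\tau$ for unit $v\in E_\ell$. The singular value bounds follow.

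Thus $Y_\ell^\sharp$ has rank $k$ and the same leading singular subspaces as $Y_\ell$. If $Y_\ell^\sharp v=0$ for a unit $v\in E_\ell$, then $\|Y_\ell v\|_2\le4\tau$, contradicting $\|Y_\ell v\|_2\ge77\tau$. The transpose is treated in the same way. Condition (F1) therefore identifies $V_{\ell,1}$, and (F2) is the QR rule. $\square$

### B.3 Proof of Lemma 6

Put $r=r_\ell$ in (a), and $r=k$ in (b) and (c). In (c), normalize $\max_i|\mu_i|=|\mu_1|=1$. Fix a small $u=u(\omega,L)$. We call an event *likely* if it fails with probability at most $Ce^{-cu^2rn}$.

*Comparison with Gaussian matrices.* Fix orthonormal $W_1,\dots,W_p$. Let $\Pi$ project onto their span in matrix space, and let $H$ be the Gram matrix of the vectors $\mathcal A(W_i)$. The restrictions of $\mathcal A$ to this span and to its complement are independent. Hence, on an enlarged probability space,
$$\Gamma(W_i)=\sqrt{d/n}\sum_l(H-I)_{il}W_l+\sum_l(H^{1/2})_{il}\Pi^\perp(G_l),$$
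where the $G_l$ are independent matrices with independent $N(0,1/n)$ entries. By chi-square and Gaussian concentration, it is likely that
$$\|H-I\|_2\le u\sqrt{rn/d},\qquad\|\Pi(G_l)\|_F\le u\sqrt r,\qquad\|G_l\|_{(r)}\le3\sqrt r.$$
Then $\|\Gamma(W_i)-G_i\|_{(r)}\le Cu\sqrt r$.

*The statements for Gaussian matrices.* Fix also $U$ and $\mu$. The first claim of (a) and all claims of (b) are likely for $G_1$, with $\omega/2$ in place of $\omega$, by the same concentration bounds.

For the nuclear norms, let $G$ be an $h\times n'$ matrix with independent $N(0,1/n)$ entries, where $h\le\beta n$ and $n'\ge n/2$. Since $\mathbb E\sigma_h(G)\ge(\sqrt{n'}-\sqrt h)/\sqrt n$ [Davidson and Szarek, 2001], the 1-Lipschitz function
$$\Big(\sum_{i\le h}(0.6-\sigma_i(G))_+^2\Big)^{1/2}$$
has median zero for small $\beta$. Outside probability $e^{-chn}$, at least $3h/4$ singular values of $G$ are therefore at least $1/2$. This gives the lower bound $3r/8$ in (a).

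For (c), condition on the rows of all $G_i$ indexed by $I_0$, and call these blocks $H_i$. The matrix in (c) then has the law of
$$G^\top\Big(\sum_i\mu_i^2H_iH_i^\top\Big)^{1/2},$$
where $G$ is an independent $r_0\times|K|$ matrix as above. The sum dominates $H_1H_1^\top$. So it is likely that both factors have at least $3r_0/4$ singular values of size at least $1/2$. Their product then has at least $r_0/2$ singular values of size at least $1/4$, and nuclear norm at least $k/24$.

*Uniformity.* We have
$$\|P_UX\|_*\le\sqrt r\|X\|_{(r)},\qquad\|P_JX\|_F\le\|X\|_{(k)},$$
$$\|XX'^\top P_{I_0}\|_*\le\|X\|_{(k)}\|X'\|_{(k)}.\tag{14}$$
Thus replacing $G_i$ by $\Gamma(W_i)$ changes each inner product, nuclear norm or squared Frobenius norm in the lemma by $O(ur)$. By (3), the same is true if we move each $W_i$ by $u$ in Frobenius norm, $P_U$ by $u$ in spectral norm, or each $\mu_i$ by $u$.

The unit matrices of rank at most $q$ have a $u$-net of size $(9/u)^{(2n+1)q}$ [Candès and Plan, 2011, Lemma 3.1]. A volume bound on orthonormal frames gives a net of size $(C/u)^{2kr}$ for the projectors. The admissible tuples therefore have a net, made of admissible tuples, of size at most $\exp(C\beta rn\log(C/u))$. A union bound finishes the proof for small enough $\beta$. $\square$

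### B.4 Proof of Lemma 7

By (6) and $\tau_0=o(\tau_1)$, we have $\|R_1-M_1\|_F=o(x_1)$. We proceed by induction. Lemma 5 lets us apply Lemma 3 to the stages under consideration.

Let $\ell$ be regular and direct, with $\|R_\ell\|_F=O(x_\ell)$. Write $M_>=\sum_{i>\ell}M_i$ and $M_\le=M-M_>$. Suppose that the stage starts on the left with projector $P$; the other case follows by transposition.

In the notation of Appendix B.2, $M_\le=Y^\circ P_{I_{\rm d}}^\perp$, so $\|P^\perp M_\le\|_2\le8\tau_{\ell+1}$. If $\Pi$ projects onto the column space of $M_\le$, then
$$\alpha:=\|\Pi P^\perp\|_2\le\frac{10\tau_{\ell+1}}{\min_{0\le i\le\ell}\tau_i}.$$
Thus $\alpha\le1/10$, and $\alpha=o(1)$ if $\ell\le j$.

By Lemma 3(ii), (6) and (7), the projected errors in (5) are $O(\delta^2x_\ell)=o(x_{\ell+1})$. Let $Q$ be the second projector of the stage, and write
$$MQ^\perp=\Pi^\perp M_>Q^\perp+\Pi PMQ^\perp+\Pi P^\perp MQ^\perp.$$
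With (12), this gives $(1-\alpha)\|MQ^\perp\|_F\le\|M_>\|_F+o(x_{\ell+1})$. By (6) and monotonicity, stage $\ell$ is bounded by
$$\frac{1+o(1)}{1-\alpha}\|M_{\ell+1}\|_F\le3x_{\ell+1}.$$
Condition (F3) gives $P_{U_{\ell+1}}R_{\ell+1}=M_{\ell+1}$. If $\ell\le j$, Pythagoras' theorem therefore gives $\|R_{\ell+1}-M_{\ell+1}\|_F=o(x_{\ell+1})$.

Now let $\ell$ be regular and indirect. By (7), $\Lambda_\ell x_\ell/(\sigma_k\sqrt k)=o(\delta)$. Lemma 3(iii) and (6) bound stage $\ell$ by
$$C\delta^2\Lambda_\ell x_\ell\le(2C\Lambda_\ell/\nu_\ell)\,x_{\ell+1}.\qquad\square$$

### B.5 Proof of Lemma 8

Suppose that $\ell$ is direct and $S_\ell\ne0$, so that Lemma 7 applies. We first show that
$$\|\mathcal E(R_\ell-M_\ell)\|_{(r_\ell)}=o(\lambda_\ell x_\ell).\tag{15}$$
For $\ell\le j$, this follows from (3), because $k/r_\ell$ is bounded independently of $B$. For $\ell=j+1$, Lemma 3(i) writes $R_\ell-M_\ell$ as a matrix of rank $O(\Lambda_\ell^2r_\ell)$ and norm $o(x_\ell)$, plus a remainder $O(\delta\Lambda_\ell x_\ell)$ of rank at most $3k$. Then (3) and (7) give (15).

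By (3), (9) and (15),
$$\|\Xi_\ell\|_{(r_\ell)}\le C\lambda_\ell x_\ell\le C\varepsilon\tau_{\ell+1}\sqrt{r_\ell}.$$
Hence $\operatorname{rank}S_\ell\le C\varepsilon^2r_\ell\le\beta r_\ell$. Equation (11) and Lemma 6(a) yield
$$\langle M_\ell,\mathcal E(S_\ell)\rangle=\frac{\delta\tau_\ell}{\sqrt k}\big(\langle P_{U_\ell},\Gamma(S_\ell)\rangle-s\|\Psi_\ell\|_*\big)\le\Big(\frac s{10}-\frac s4\Big)\lambda_\ell x_\ell\|S_\ell\|_F.$$
Since $\mathcal E$ is self-adjoint,
$$\langle\Xi_\ell,S_\ell\rangle\le\Big(-\frac{3s}{20}+C\varepsilon+o(1)\Big)\lambda_\ell x_\ell\|S_\ell\|_F<0.$$
This contradicts (10). $\square$

### B.6 Proof of Lemma 9

Let $\mathcal L$ be the set of indirect stages with $S_\ell\ne0$, and suppose that it is nonempty. Let $P_M,Q_M$ project onto the column and row spaces of $M$. By (6) and (8),
$$P_M=P_J+t(\Delta_0+\Delta_0^\top)+O(t^2\sqrt k),\qquad Q_M=P_J+O(s\sqrt k).\tag{16}$$
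The error terms have bounded spectral norm and rank at most $4k$. Define the symmetric bilinear form
$$\mathfrak q(W,W')=\tfrac1k\langle P_M\Gamma(W)P_J^\perp,\Gamma(W')\rangle-\langle W,W'\rangle.$$

*Step 1: ranks.* Fix $\ell\in\mathcal L$ and put $\xi=\Lambda_\ell x_\ell$, which bounds stage $\ell-1$. Since $N\ge6$, Lemma 3(i) applies to $R_\ell$, $R'_\ell$ and $R''_\ell$. Write
$$R'_\ell=D'+O(\delta\xi),\qquad R''_\ell=D''+O(\delta\xi).$$
All three low rank parts have rank $O(\Lambda_\ell^2r_\ell)=o(\delta^2k)$.

By (5), the matrices $R'_\ell,R''_\ell$ equal $P^\perp M,MQ'^\perp$ in some order, up to $O(\delta\xi)$. Therefore
$$\widetilde M_\ell-M=-\delta^2(D'+D'')+O(\delta^3\xi).\tag{17}$$
Together with (3) and (9), this gives $\|\Xi_\ell\|_{(r_\ell)}=O(\delta^2\xi)$. Since $\tau_{\ell+1}\sqrt{r_\ell}=x_\ell/100$, we get $\operatorname{rank}S_\ell=o(r_\ell)$.

We also need that $D'$ is far from all matrices of rank at most $r_\ell/2$. By (F3), $P_{U_\ell}R_\ell=\tau_\ell P_{U_\ell}$. By Lemma 3(i), $R_\ell$ is within $o(x_\ell)$ of a matrix of rank at most $a(P)$. Thus $a(P)\ge3r_\ell/4$. For both types of update, $P^\perp R'_\ell=P^\perp M$. Lemma 2 now gives
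$$\|D'-W\|_F\ge cx_\ell\qquad\text{whenever }\operatorname{rank}W\le r_\ell/2.\tag{18}$$

*Step 2: expansion of the noise.* Let $Q$ be the last projector of stage $\ell-1$. Let $F',F''$ be the errors in (5) for its last two half-steps. By (12),
$$R_\ell=-F''Q-PF'Q^\perp+P^\perp MQ^\perp.$$
We pair each term with $\mathcal E(S)$, where $S=S_\ell/\|S_\ell\|_F$. Note that $P-P_M$ and $Q-Q_M$ are $O(\xi/\sigma_k)=o(\sqrt k)$.

For the last term, write $MQ^\perp=D+\widehat D$ as in Lemma 2. The part $P^\perp D$ has rank $o(\delta^2k)$, so it contributes $o(\delta^2\xi)$ by (3). By (4), the other part contributes at most
$$\|\widehat D\|_F\,\|P_MP^\perp\mathcal E(S)\|_F=o(\delta^2\xi).$$

In the first two terms, we may replace $F',F''$ by $\mathcal E(D'),\mathcal E(D'')$ at a cost of $O(\delta^3\xi)$. Indeed, after projection, each difference is a sum of two matrices. One has rank at most $k$ and norm $O(\delta^2\xi)$. The other comes from $(\eta-1)D'$ or $(\eta-1)D''$, and has rank $o(\delta^2k)$ and norm $O(\delta\xi)$.

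Using (4) and (16), replace $P$ by $P_M$ and $Q$ by $P_J$. This gives
$$\langle\mathcal E(R_\ell),S\rangle=-\frac{\delta^2}k\Big[\langle\Gamma(D'')P_J,\Gamma(S)\rangle+\langle P_M\Gamma(D')P_J^\perp,\Gamma(S)\rangle\Big]+O(s\delta^2\xi).$$
By Lemma 6(b) and polarization, the first inner product is $k\langle D'',S\rangle+O(sk\xi)$. Subtract the pairing of (17) with $S$, and use (9). With $D_\ell=D'/x_\ell$, we obtain
$$0\le\frac{\langle\Xi_\ell,S_\ell\rangle}{\delta^2x_\ell}\le-\mathfrak q(D_\ell,S_\ell)+C(\nu_\ell+s\Lambda_\ell)\|S_\ell\|_F.\tag{19}$$

*Step 3: different stages cannot cancel.* On the Euclidean space of matrices, define the symmetric operators
$$\mathcal T_\ell=\tfrac12\sum_{i\in\mathcal L,\ i\ge\ell}(D_i\otimes S_i+S_i\otimes D_i),\qquad\mathcal T=\mathcal T_1.$$
For $\ell\in\mathcal L$, every matrix in the span of $\{S_i:i\ge\ell\}$ and $\{D_i:i>\ell\}$ has rank at most $r_\ell/2$, by Step 1 and (6). By (18), some unit $W$ orthogonal to this span has $\langle D_\ell,W\rangle\ge c$. Since $\mathcal T_\ell W=\frac12\langle D_\ell,W\rangle S_\ell$, the operator norms satisfy
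$$\|S_\ell\|_F\le C\|\mathcal T_\ell\|,\qquad\|\mathcal T_{\ell+1}\|\le C\Lambda_\ell\|\mathcal T_\ell\|.$$
By induction,
$$\|S_\ell\|_F\le\Lambda'_\ell\|\mathcal T\|,\tag{20}$$
where $\Lambda'_\ell$ depends only on $L,\nu_1,\dots,\nu_{\ell-1}$. In particular, $\mathcal T\ne0$.

*Step 4: the effect of $\Delta_0$.* Diagonalize $\mathcal T=\sum_{i\le p}\mu_iW_i\otimes W_i$, with $p\le2L$. The $W_i$ are orthonormal and have rank $o(k)$. By (4), (16) and Lemma 6(b),
$$\|P_M\Gamma(W_i)\|_F^2=k+2t\langle\Delta_0,\Gamma(W_i)\Gamma(W_i)^\top\rangle+O(t^2k),$$
$$\|P_M\Gamma(W_i)P_J\|_F^2=O(t^2k).$$
Set $\Psi=P_K\sum_i\mu_i\Gamma(W_i)\Gamma(W_i)^\top P_{I_0}$. Then
$$\sum_{\ell\in\mathcal L}\mathfrak q(D_\ell,S_\ell)=\sum_i\mu_i\mathfrak q(W_i,W_i)=\frac{2t}k\langle\Delta_0,\Psi\rangle+O(t^2)\|\mathcal T\|.$$

The matrix $\Psi$ is obtained from $\Psi_0$ by replacing each $R'_\ell/x_\ell$ with $D_\ell$. By (3), (14) and (20), $\|\Psi-\Psi_0\|_*=o(k)\|\mathcal T\|$. Equation (11) and Lemma 6(c) give
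$$\langle\Delta_0,\Psi\rangle\ge(1/30-o(1))\,k\|\mathcal T\|.$$
For small $t$, it follows that $\sum_\ell\mathfrak q(D_\ell,S_\ell)\ge t\|\mathcal T\|/20$. Summing (19) and using (20),
$$0\le\Big(-\frac t{20}+C\sum_{\ell\in\mathcal L}(\nu_\ell+s\Lambda_\ell)\Lambda'_\ell\Big)\|\mathcal T\|.$$
Each $\nu_\ell$ was chosen after $t,\nu_1,\dots,\nu_{\ell-1}$, and $s$ was chosen after all of them. The right side is therefore negative, a contradiction. $\square$
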